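# Which Blow-Up Gains Keep a Prescribed-Time Safety Filter Bounded?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prescribed-time safety filters use gains that diverge at a deadline $T$, and the rate of divergence is usually treated as a design choice. We show that it is almost entirely forced. For $n$-th order systems with linear growth, polytopic safe sets, and non-oscillatory gains shared by all facets, we characterize the gains that keep the input bounded uniformly over bounded initial states and nominal inputs. The first $n-1$ gains must be asymptotic to $1/(T-t)$, with coefficient exactly one. For the inverse-square gains of Huang et al. and an identity input matrix, we also show that a terminal state exists for all polytopes and initial states if and only if $n\le2$. A double integrator illustrates the characterization in closed form.

## I. INTRODUCTION

A safety requirement with a deadline is useful only if the actuators can meet it. A robot that must re-enter its workspace before a handover needs a torque rating that covers a whole range of starting states. It also needs a well-defined state at the deadline, from which its next task begins.

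Prescribed-time safety (PTSf) filters were introduced by Abel et al. [2], [3], who brought the diverging gains of [4] into control barrier functions (CBFs). For one affine constraint and inverse-square gains, [2, Thm. 1] states that the input is bounded along each initially safe trajectory. Huang et al. [1] added a Gaussian process (GP) model, several constraints, and recovery from unsafe states. They assume feasibility and work on a compact state domain, leaving the size of the input open.

Diverging gains are known to be sensitive to perturbations near the deadline [5]. Gadginmath et al. [6] obtain bounded effort by replacing such gains with a shrinking tube. For time-invariant filters, compatibility of parallel constraints is studied in [7], [8], and divergence and oscillation in [9]–[11]. To our knowledge, it has not been asked which diverging gains make the PTSf filter itself uniformly bounded.

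We answer this for polytopes and for gains in a Hardy field, a class that contains all expressions in powers, exponentials and logarithms. Theorem 1 gives a necessary and sufficient condition. The gains $\lambda+1/(T-t)$ satisfy it at every order, whereas those of [1], [2] violate it for every $n\ge2$. Theorem 2 shows that, for $n\ge3$ and nearly circular polygons, the gains of [1] can leave even the position without a limit at $T$.

Section II describes the filter. Section III contains the two theorems, Section IV an example, and Section V the conclusions.

## II. PROBLEM SETTING AND PRELIMINARIES

### A. System Description

Following [1], consider
$$q^{(n)}=f(x)+g(x)u+d(x),\qquad x=(q,\dot q,\dots,q^{(n-1)}),\tag{1}$$
on $[0,T)$, with $q,u\in\mathbb R^m$. The safe set is a compact polytope
$$P=\{q:\ a_j^\top q\le1,\ j=1,\dots,N\}.$$
The unknown term $d$ has an estimate $\mu$, and facet $j$ has an error margin $\rho_j$.

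**Assumption 1.** The functions $f,g,d,\mu,\rho_j$ are locally Lipschitz on $\mathbb R^{mn}$. The matrices $g$ and $g^{-1}$ are bounded, $f,d,\mu$ grow at most linearly, and
$$|a_j^\top(d-\mu)|\le\rho_j\le\bar\rho .$$

In [1], $\mu$ is the GP mean, and the error bound holds with high probability on a compact domain. We grant it everywhere, since boundedness of the state is part of the question.

A *nominal input of size $M$* is a continuous function $u_{\rm nom}$ on $[0,T]\times\mathbb R^{mn}$, locally Lipschitz in $x$, with $|u_{\rm nom}|\le M(1+|x|)$.

### B. The PTSf Filter

Write $\tau=T-t$ and $D=d/dt$. Given gains $k_1(t),\dots,k_n(t)$, put
$$L_0=1,\qquad L_i=(D+k_i)L_{i-1},\qquad \Lambda_i=L_i1 .$$
The barrier functions are $h^j_{i+1}=L_i(1-a_j^\top q)$. The filter of [1] minimizes $|u-u_{\rm nom}|^2$ subject to $h^j_{n+1}\ge\rho_j$ for all $j$, with $\mu$ in place of $d$. Define
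$$z=\frac{(L_n-D^n)q}{\Lambda_n},\qquad y=z+\frac{f+gu+\mu}{\Lambda_n},$$
so that $z$ depends only on $(t,x)$. The filter is then
$$\min_{u\in\mathbb R^m}|u-u_{\rm nom}|^2\quad\text{s.t.}\quad a_j^\top y\le1-\rho_j/\Lambda_n\ \text{ for all } j.\tag{2}$$
The gains of [1] are constant multiples of
$$\varphi(t)=T^2/\tau^2+\alpha_0t^2,\qquad\alpha_0\ge0.\tag{3}$$

**Definition 1.** The filter is *uniformly bounded* if for every $M$ there is $U$ such that $|u|\le U$ on $[0,T)$ whenever $|x(0)|\le M$ and $u_{\rm nom}$ has size $M$.

A bounded input gives a terminal state $x(T)=\lim_{t\uparrow T}x(t)$, by Gronwall's inequality.

### C. Non-Oscillatory Gains

A *Hardy field* at $T$ is a field of germs, as $t\uparrow T$, of smooth real functions that contains $\mathbb R$ and $t$ and is closed under differentiation. Meromorphic germs are an example. Every Hardy field extends to one closed under integration and exponentiation [12], and we work in such an extension.

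Each member is eventually monotone and of constant sign, so it has a limit in $[-\infty,\infty]$. L'Hôpital's rule therefore gives $\lim F/G=\lim\dot F/\dot G$ whenever $F,G\to0$ or $|G|\to\infty$. In particular,
$$F\sim c\tau^\gamma,\quad c\gamma\ne0\quad\Longrightarrow\quad\dot F\sim-c\gamma\tau^{\gamma-1}.\tag{4}$$

**Assumption 2.** The gains are smooth and positive on $[0,T)$, their germs lie in a common Hardy field, and $\int_0^Tk_i=\infty$ for all $i$. Moreover, $\Lambda_n>0$ and $\Lambda_n\ge\bar\rho$ on $[0,T)$.

If the gains have nonnegative derivatives of all orders, as in (3), then $\Lambda_n\ge\prod_ik_i(0)$. The last requirement then holds for large initial gains.

Let $\Pi_P$ be the Euclidean projection onto $P$, and set
$$R(z)=z-\Pi_Pz,\qquad e(z)=\max\{0,\ \max_j a_j^\top z-1\}.$$

**Lemma 1.** Under Assumptions 1 and 2, (2) is always feasible. The closed loop has unique solutions on $[0,T)$, its flow maps are homeomorphisms, and
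$$|u|\le C\,(1+|x|+\Lambda_ne(z)),\tag{5}$$
where $C$ depends on $u_{\rm nom}$ only through its size. Every solution satisfies
$$|R(q)|=O\Big(\exp\Big(-\int_0^t\min_ik_i\Big)\Big)\to0.\tag{6}$$
If $h_i^j(0)\ge0$ for all $i\le n$ and all $j$, then $q\in P$ throughout. If $g=I$, then
$$u=-\Lambda_nR(z)+O(1+|x|).\tag{7}$$

*Proof.* The point $z/(1+e(z))$ lies in $P$, within distance $Ce(z)$ of $z$. Hence
$$y=(1-\bar\rho/\Lambda_n)\,z/(1+e(z))$$
is feasible. Comparing its cost with the minimum gives (5).

Projection onto a nonempty polyhedron with fixed normals is globally Lipschitz in the point and the right-hand sides. It is locally Lipschitz when the positive definite metric varies as well [13]. Applied in the variable $y$, this gives (7) and shows that $u$ is locally Lipschitz in $x$. By (5), growth is linear on compact subintervals of $[0,T)$, which proves the claims about the flow.

The error bound gives $h^j_{n+1}\ge0$. Downward induction in
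$$h_i^j(t)=h_i^j(0)e^{-\int_0^tk_i}+\int_0^te^{-\int_s^tk_i}\,h^j_{i+1}(s)\,ds\tag{8}$$
gives invariance and the estimate in (6). The limit in (6) holds because $\min_i k_i$ eventually equals one of the gains. ∎

## III. PRESCRIBED-TIME SAFETY WITH BOUNDED INPUT

### A. Characterization of the Gains

**Theorem 1.** Under Assumption 2, the following are equivalent.

1. The filter is uniformly bounded for every polytope and every system satisfying Assumption 1.
2. The filter is uniformly bounded for one polytope and the exactly known chain $q^{(n)}=u$, with $\mu=0$ and $\rho_j=0$.
3. Both of these conditions hold:
   - **(C1)** $(T-t)k_i(t)\to1$ for $i=1,\dots,n-1$.
   - **(C2)** Every scalar solution of $L_nv=0$ has bounded $v^{(n)}$.

*Proof.* Clearly 1 implies 2. We show that 2 implies (C2) and (C1), and then that 3 implies 1. For the necessity, fix a constraint $a^\top q\le1$ of $P$ and a point $q^*\in P$ with $a^\top q^*=1$. For the known chain, the constraint in (2) reads $y=L_nq/\Lambda_n\in P$.

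*Part 1: necessity of (C2).* Solutions of $L_nv=0$ arise from the gains by integration and exponentiation, so they belong to the Hardy field. If $v^{(n)}$ is unbounded, we may therefore assume $v^{(n)}\to+\infty$. Take
$$q=q^*-va,\qquad u=-v^{(n)}a,\qquad u_{\rm nom}=\max\{-v^{(n)},0\}\,a .$$
Then $y\equiv q^*$, and $u_{\rm nom}-u$ is a nonnegative multiple of the outer normal $a$. Thus $u$ solves (2). The nominal input is continuous and vanishes near $T$, but $u$ is unbounded.

*Part 2: an estimate when (C1) fails.* Let $i\le n-1$ be the first index with $\tau k_i\not\to1$. Put
$$A_l=L_l\tau^i,\qquad r_l=A_l/\Lambda_l.$$
We claim that, for some $c>0$,
$$r_n\to0\quad\text{and}\quad|r_n|\ge c\,\tau^{n-1/2}\ \text{ near }T.\tag{9}$$

All gains tend to infinity. By induction, each $\Lambda_l$ with $l\ge1$ eventually increases to infinity. We have $r_1=\tau^i-i\tau^{i-1}/k_1\to0$. For $l\ge1$,
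$$r_{l+1}=\frac{\dot A_l+k_{l+1}A_l}{\dot\Lambda_l+k_{l+1}\Lambda_l}$$
is eventually a convex combination of $r_l$ and $\dot A_l/\dot\Lambda_l$. These have the same limit by l'Hôpital's rule. Hence every $r_l$ tends to zero.

For the lower bound, (4) and the choice of $i$ give
$$A_{i-1}\sim(-1)^{i-1}(i-1)!\,\tau,\qquad\Lambda_{i-1}\sim(i-1)!\,\tau^{1-i}.$$
Consequently
$$A_i=\frac{A_{i-1}}\tau\,(\tau k_i-1+o(1)),\qquad \frac{r_i}{r_{i-1}}=\frac{\tau k_i-1+o(1)}{\tau k_i+i-1+o(1)} .$$
Since $\tau k_i$ has a limit in $[0,\infty]\setminus\{1\}$, it follows that $A_i\not\to0$ and $|r_i|\ge c\tau^i$.

Now suppose that $i\le l<n$, that $A_l\not\to0$, and that $|r_l|\ge c\tau^\gamma$. Since $|r_l|$ eventually decreases to zero, l'Hôpital's rule for $\log|r_l|/\log\tau$ gives
$$0\le-\dot r_l/r_l\le(\gamma+1)/\tau\quad\text{near }T.$$
The function $B=k_{l+1}+\dot A_l/A_l$ has integral $+\infty$ at $T$, because $\log|A_l|$ is bounded below there. With $\theta=1/(2n)$, it therefore eventually exceeds the integrable function $\tau^{\theta-1}$. Thus $A_{l+1}=BA_l\not\to0$, and
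$$\frac{r_{l+1}}{r_l}=\frac B{B-\dot r_l/r_l}\ge c'\tau^\theta .$$
After $n-i$ steps the exponent is at most $i+1/2\le n-1/2$. This proves (9).

*Part 3: necessity of (C1).* Suppose (C1) fails. Choose $t_1$ so that $|r_n|$ is positive, decreasing and at most one on $[t_1,T)$. On that interval put $w=\operatorname{sign}(r_n)\,\tau^i$. Continue $w$ backward to $[0,t_1]$ by solving $L_nw=|r_n(t_1)|\Lambda_n$. Then $w\in C^n[0,T]$, and we fix the nominal input $u_{\rm nom}=-w^{(n)}q^*$.

For $t_2\in(t_1,T)$, let $\epsilon=|r_n(t_2)|$ and consider
$$q=(1+\epsilon-w)\,q^* .$$
On $[0,t_2]$ we have $\epsilon\le L_nw/\Lambda_n\le1$, so $y$ lies on the segment from $0$ to $q^*$. The nominal input is feasible, and this curve is the closed-loop solution up to $t_2$. Its initial state is bounded independently of $t_2$.

Suppose the closed-loop input is bounded by $U$ on $[0,T)$. Near $t_2$, $w$ is a polynomial of degree less than $n$ that vanishes at $T$. Taylor's formula at $t_2$ therefore gives
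$$|q(T)-(1+\epsilon)q^*|\le U(T-t_2)^n/n!$$
for the closed-loop solution. By (6), $a^\top q(T)\le1$. Hence
$$U\ge\frac{n!\,|r_n(t_2)|}{|a|\,(T-t_2)^n}.$$
By (9), the right side diverges as $t_2\uparrow T$, contradicting 2.

*Part 4: sufficiency.* Assume (C1) and (C2). On an interval $[t_1,T)$ where $\Lambda_{n-1}>0$, define
$$K=(D-\dot\Lambda_{n-1}/\Lambda_{n-1})L_{n-1},\qquad\Omega=\Lambda_n/\Lambda_{n-1}.$$
Then
$$L_n=K+\Omega L_{n-1}.\tag{10}$$
The operator $K$ is monic of order $n$. Its kernel is spanned by the constants and $V=\ker L_{n-1}$. We first show that its coefficients are bounded.

Every $v\in V$ tends to zero, by variation of constants as in (8). By (C2), its jet $(v,\dots,v^{(n-1)})$ has a limit at $T$. Suppose this limit is zero for some $v\ne0$, so that $v^{(l)}=O(\tau^{n-l})$. Let $i\le n-1$ be minimal with $L_iv=0$. Then $L_{i-1}v$ is a nonzero multiple of
$$\exp\Big(-\int_0^tk_i\Big)=\tau^{1+o(1)}.$$
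However, (C1) and (4) show that the coefficient of $D^l$ in $L_{i-1}$ is $O(\tau^{l-i+1})$. This gives $L_{i-1}v=O(\tau^{n-i+1})=O(\tau^2)$, a contradiction.

A basis of $\ker K$ thus has linearly independent limiting jets and bounded $n$-th derivatives. Cramer's rule bounds the coefficients of $K$.

Next let $E=\exp(-\int_0^tk_n)$, and choose $v$ with $L_{n-1}v=E$. Then $L_nv=0$, and (10) gives
$$Kv=-\Omega E.\tag{11}$$
By (C2), $\Omega E$ is bounded. Along any closed-loop solution, (8) gives $h_n^j\ge h_n^j(0)E$. Using (10) again,
$$\Lambda_n(1-a_j^\top z)=\Omega h_n^j-a_j^\top(K-D^n)q\ge-C\,(1+|x(0)|+|x|).$$
By (5),
$$|u|\le C\,(1+|x(0)|+|x|)$$
on $[t_1,T)$. The same estimate holds on $[0,t_1]$, where the coefficients of $L_n$ are bounded. Gronwall's inequality in (1) yields $\sup|x|+\sup|u|\le C(1+|x(0)|)$, which proves 1. ∎

Condition (C2) is the familiar requirement that a permanently active filter use bounded input. Condition (C1) prevents the filter from accepting the nominal input until too little time remains to correct it. For power-type gains, both conditions are explicit.

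**Corollary 1.** Let Assumption 2 hold with $k_i=b_i(t)\tau^{-\gamma_i}$, where $\gamma_i\ge1$ and $b_i$ is positive and analytic on $[0,T]$. The statements of Theorem 1 hold if and only if
$$\lim_{t\uparrow T}\tau k_i=1\quad(i<n),\qquad\lim_{t\uparrow T}\tau k_n\in[1,\infty].$$
In particular, for $n\ge2$, the gains $c_i\tau^{-\gamma}$ qualify exactly when $\gamma=1$ and $c_1=\dots=c_{n-1}=1\le c_n$.

*Proof.* Assume (C1). For $i<n$, $\exp(-\int k_i)$ is $\tau$ times a nonvanishing analytic function. Solving the first-order factors in turn shows that every $v\in V$ is $\tau$ times an analytic function. Part 4 used (C2) only on $V$ to bound the coefficients of $K$, so they are bounded here too.

By (11) and Gronwall's inequality, (C2) is now equivalent to boundedness of $\Omega E$. We have $\Omega=k_n+(n-1+o(1))/\tau\asymp k_n$. The product $k_nE$ is bounded if $\gamma_n>1$, and has order $\tau^{b_n(T)-1}$ if $\gamma_n=1$. ∎

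**Remark 1.** The choice $k_i=\lambda+1/(T-t)$, with $\lambda>0$ and $\lambda^n\ge\bar\rho$, is always feasible and uniformly bounded. It gives $q(T)\in P$ from every initial state. If $q(0)$ is interior to $P$, then
$$h_i^j(0)=\lambda^{i-1}\big(h_1^j(0)+O(1/\lambda)\big)>0$$
for large $\lambda$, so $q$ stays in $P$. Both safety objectives of [1] are retained.

**Remark 2.** For $k_i=1/\tau$, induction gives $L_iq/\Lambda_i=\sum_{l\le i}\tau^lq^{(l)}/l!$. The barrier $h_n^j$ then tests the position reached at $T$ by coasting. This is the zero-effort-miss idea from guidance [14], and predictions also underlie the CBFs of [15]. Theorem 1 shows that uniform boundedness forces these gains to leading order for $i<n$.

**Remark 3.** Parts 2 and 3 use only that the filter enforces its constraints and leaves feasible nominal inputs unchanged. Neither an exact model nor a different penalty on $u-u_{\rm nom}$ removes the need for (C1).

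### B. Terminal States under Inverse-Square Gains

For $n\ge2$, the gains (3) are excluded by Corollary 1. Each individual trajectory might still have a terminal state, which the definition of recovery in [1] presupposes. This depends on the order. Let $\mathbb B$ be the closed unit disc in $\mathbb R^2=\mathbb C$.

**Theorem 2.** Let Assumption 1 hold with $g=I$. Let $k_i=\lambda c_i\varphi$, where $\lambda,c_i>0$ and $\lambda^n\prod_ic_i\ge\bar\rho$, and fix any nominal input.

**(a)** If $n\le2$, every solution has a terminal state, for every polytope.

**(b)** If $n\ge3$, there is $\delta>0$, depending only on $c_1,\dots,c_n$, with the following property. For every polygon with $\mathbb B\subset P\subset(1+\delta)\mathbb B$, there is a nonempty open set of initial states from which $q$ circles the origin infinitely often and has no limit at $T$. Along these solutions $|\dot q|\asymp\varphi$ and $|u|\asymp\varphi^n$ as $t\uparrow T$. For large $\lambda$, the set can be chosen so that all $h_i^j(0)>0$, as [1] requires of safe initial states.

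The proof of (b) uses a time-invariant limit system. Write
$$p(\sigma)=\prod_l(\sigma+c_l)=\sum_lp_l\sigma^l,\qquad H(\sigma)=\sigma^n/p(\sigma).$$
For $\xi=(\xi_0,\dots,\xi_{n-1})\in\mathbb C^n$, consider
$$\xi_l'=\xi_{l+1}\ \ (l<n-1),\qquad\xi_{n-1}'=-p_0(Z-\Pi_{\mathbb B}Z),\qquad Z=\sum_{l<n}\frac{p_l}{p_0}\xi_l.\tag{12}$$

**Lemma 2.** For $n\ge3$ and all $c_l>0$, there is $\omega>0$ such that $\xi_0(s)=p_0e^{\mathrm i\omega s}/p(\mathrm i\omega)$ defines an asymptotically stable periodic orbit of (12). On this orbit $|Z|>1$.

*Proof.* The modulus $\varrho(\omega)$ of $H(\mathrm i\omega)$ increases with $\omega$. Its argument
$$\vartheta(\omega)=\sum_l\arctan(c_l/\omega)$$
decreases from $n\pi/2$ to $0$, so it equals $\pi$ at exactly one frequency. Rescale time to make this frequency $1$, and write $H(\mathrm i)=-\kappa$ with $\kappa>0$. The transfer function from $\Pi_{\mathbb B}Z$ to $Z$ is $1-H$. The stated curve is therefore a solution, with $Z=(1+\kappa)e^{\mathrm is}$.

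In the frame rotating with $e^{\mathrm is}$, the derivative of the projection is $\zeta\mapsto\mathrm i\operatorname{Im}\zeta/(1+\kappa)$. The linearization is a real scalar feedback loop with characteristic polynomial
$$\frac{p(\sigma+\mathrm i)\,p(\sigma-\mathrm i)}{2+2\kappa}\,\Psi(\sigma),\qquad\Psi(\sigma)=H(\sigma+\mathrm i)+H(\sigma-\mathrm i)+2\kappa .$$
By the Andronov–Witt theorem [16], it suffices to show that the only zero of $\Psi$ in $\operatorname{Re}\sigma\ge0$ is a simple zero at $0$.

Put $\theta_l=\arctan c_l$, so that $\sum\theta_l=\pi$, and let
$$S=\sum_l\sin\theta_l\cos\theta_l\le\pi,\qquad Q=\sum_l\sin^2\theta_l .$$
Then $\Psi(0)=0$ and $\Psi'(0)=2\kappa S>0$. We need three inequalities:
$$S+\tfrac\pi2Q\ge\pi,\qquad\vartheta(\omega)\le\pi+S(\omega^{-1}-1),\qquad\varrho(\omega)\le\kappa\omega^Q\ \ (\omega\le1).\tag{13}$$
For the first, $\sin\theta\cos\theta+\frac\pi2\sin^2\theta-\theta$ vanishes at $0$ and $\pi/2$, and its derivative $\sin\theta\,(\pi\cos\theta-2\sin\theta)$ is first positive and then negative. The second is concavity of $\vartheta$ in $1/\omega$. The third follows from $\omega\varrho'/\varrho=\sum c_l^2/(c_l^2+\omega^2)\ge Q$ for $\omega\le1$.

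We claim that $\Psi(\mathrm i\nu)\notin(-\infty,0]$ for $\nu>0$. Suppose otherwise. Since $\operatorname{Im}H(\mathrm i(\nu+1))>0$, we need $\operatorname{Im}H(\mathrm i(\nu-1))<0$. This forces $b=|\nu-1|\in(0,1)$. Set
$$\alpha=\pi-\vartheta(\nu+1)\in(0,\pi),\qquad\beta=\vartheta(b)-\pi>0,\qquad r=\varrho(b)/\kappa<1 .$$
By (13), $\alpha\ge S\nu/(1+\nu)$ and $\beta\le S(1-b)/b$. The real and imaginary parts of $\Psi(\mathrm i\nu)$ give
$$\varrho(\nu+1)\cos\alpha\ge\kappa(2-r\cos\beta),\qquad\varrho(\nu+1)\sin\alpha=\operatorname{sign}(\nu-1)\,\kappa r\sin\beta .$$
Hence $\alpha<\pi/2$ and
$$\alpha<\tan\alpha\le\frac{r|\sin\beta|}{2-r\cos\beta}\le\frac r{\sqrt3},\tag{14}$$
so $\alpha<\pi/6$.

If $\nu<1$, then $\sin\beta<0$, so $\pi<\beta\le\pi\nu/(1-\nu)$ and $\nu>1/2$. In all cases, therefore, $S/3\le\alpha<\pi/6$. By (13), $Q>1$ and $r\le b$. Now (14) gives a contradiction in each case:

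- If $\nu<1$, then $\pi<\beta\le S\nu/b\le2\alpha/b<2/\sqrt3$.
- If $\nu>1$, then $S/2\le\alpha<b\beta/(2-b)\le S(1-b)/(2-b)<S/2$.

This proves the claim, and conjugation covers $\nu<0$.

Take the boundary of a large right half-disc, with a small indentation to the right of $0$. Since $\Psi(\sigma)\sim2\kappa S\sigma$ at $0$ and $\Psi(\infty)=2+2\kappa$, the image of this contour avoids $(-\infty,0]$. There are no poles inside, so the argument principle shows that there are no zeros inside. ∎

*Proof of Theorem 2.* (a) The case $n=1$ follows from Corollary 1. For $n=2$ we have $z=q+(k_1+k_2)\dot q/\Lambda_2$. Let
$$W=\tfrac12|\dot q|^2+\tfrac12\Lambda_2|R(q)|^2 .$$
The map $R$ is monotone and is the gradient of $\frac12|R|^2$. By (7),
$$\dot W\le-\Lambda_2\,\dot q^\top(R(z)-R(q))+\tfrac12\dot\Lambda_2|R(q)|^2+C|\dot q|(1+|x|).$$
The first term is nonpositive. By (6), $q$ is bounded and $|R(q)|=O(e^{-c/\tau})$, so the second term is bounded. Gronwall's inequality bounds $\dot q$. Hence $q$ converges to some $\bar q\in P$. So does $z$, and by (7) so does $y$.

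Near $T$, only constraints with $a_j^\top\bar q=1$ can be active. Optimality gives $u_{\rm nom}-u=\sum_j\pi_ja_j$ over these constraints, with $\pi_j\ge0$. Thus
$$\sum_j\pi_j=\bar q^\top(u_{\rm nom}+f+d-\ddot q),$$
whose integral is bounded because $x$ is bounded. It follows that $\int_0^T|u|<\infty$, so $\dot q$ converges.

(b) We use a time-scale change, as is common in prescribed-time control [17]. Put
$$\phi=\lambda\varphi,\qquad s=\int_0^t\phi,\qquad\xi_l=\phi^{-l}q^{(l)}.$$
Then $s$ ranges over $[0,\infty)$, and $\xi_l'=\xi_{l+1}-l(\dot\phi/\phi^2)\xi_l$. For small $\tau/\lambda$, the quantities $1/\phi$ and $\phi^{(l)}/\phi^{l+1}$, $1\le l<n$, are $O(\tau/\lambda)$. The coefficient of $D^l$ in $L_n$ is therefore $\phi^{n-l}(p_l+O(\tau/\lambda))$.

Adding the variational inequalities of the two projections gives $|\Pi_PZ-\Pi_{\mathbb B}Z|^2\le\delta|Z|$. By (7), on a fixed bounded set of $\xi$, the closed loop is (12) with a perturbation of size at most
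$$C_1\sqrt\delta+C_2\,\tau/\lambda.\tag{15}$$
Here $C_1$ depends only on the $c_l$ and the bounded set, and $C_2$ is independent of $t$ and $\lambda$.

For $i<n$, let $Y_i$ be the linear function of $\xi$ obtained from $\prod_{l\le i}(1+\sigma/c_l)$ by replacing each power $\sigma^l$ with $\xi_l$. On the orbit of Lemma 2,
$$|\xi_0|>0,\quad\operatorname{Im}(\xi_1/\xi_0)>0,\quad|Z|>1,\quad|Y_i|=\prod_{l>i}|1+\mathrm i\omega/c_l|^{-1}<1 .$$
Choose a bounded neighborhood $\mathcal N$ of the orbit on which these strict inequalities hold with a uniform margin. By total stability [16], solutions starting in a smaller open neighborhood $\mathcal N'$ remain in $\mathcal N$ under all sufficiently small time-varying perturbations.

Choose first $\delta$ and then $t_1$ so that (15) is small enough on $[t_1,T)$. Take $\delta$ also below half the margin in $|Z|>1$. Every solution with $\xi(t_1)\in\mathcal N'$ then stays in $\mathcal N$. Along it, $|q|$ is bounded away from zero and
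$$\frac{d}{dt}\arg q=\phi\operatorname{Im}(\xi_1/\xi_0)\ge c\phi .$$
This proves the winding claim and $|\dot q|\asymp\varphi$, and (7) gives $|u|\asymp\varphi^n$. By Lemma 1, the corresponding initial states form a nonempty open set.

For large $\lambda$ we may take $t_1=0$. Since $\mathbb B\subset P$ gives $|a_j|\le1$,
$$h^j_{i+1}(0)=\lambda^ic_1\cdots c_i\,\big(1-a_j^\top Y_i+O(1/\lambda)\big)>0,\qquad 0\le i<n.\qquad∎$$

## IV. ANALYTICAL EVALUATION

Take $\ddot q=u$, $P=[-1,1]$, $T=1$, zero margins and $u_{\rm nom}=0$. Start from $q(0)=\epsilon\in(0,1/3)$ and $\dot q(0)=1$. Without intervention, the gap $h=1-q$ equals $\tau-\epsilon$. Any input achieving $q(1)\le1$ has peak at least $2\epsilon$, by Taylor's formula.

**Gains $k_1=k_2=1/\tau$.** The constraint is $|q+\tau\dot q+\tau^2u/2|\le1$. The filter returns $u\equiv-2\epsilon$, the least possible peak, and $h=\tau(1-\epsilon-\epsilon t)\ge0$.

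**Gains $k_1=k_2=2/\tau$.** The kernel of $L_2$ is spanned by $\tau^2$ and $\tau^3$, so (C2) holds but (C1) fails. While coasting, $L_2h=(2\tau-6\epsilon)/\tau^2$, so the filter waits until $\tau=3\epsilon$. Afterwards $h=\tau^2/(3\epsilon)-\tau^3/(27\epsilon^2)$.

**Gains $k_1=k_2=2/\tau^2$.** These have the form (3) and satisfy the gain rule of [1]. While coasting, $L_2h/\Lambda_2=\tau/(1+\tau)-\epsilon$. The filter waits until $\tau=\epsilon/(1-\epsilon)$, when the gap is $h_*=\epsilon^2/(1-\epsilon)$. Remaining safe for the next $2h_*$ time units requires a peak of at least $1/(2h_*)$.

| Gains | Peak input | Value at $\epsilon=0.01$ |
|---|---|---|
| $1/\tau$ | $2\epsilon$ | $0.02$ |
| $2/\tau$ | $2/(3\epsilon)$ | $\approx66.7$ |
| $2/\tau^2$ | $\ge(1-\epsilon)/(2\epsilon^2)$ | $\ge4950$ |

In the last two cases, the peak diverges as the required correction tends to zero.

## V. CONCLUSIONS

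For polytopes with common non-oscillatory gains, uniform boundedness of the PTSf filter fixes the leading term of all gains but the last to be $1/(T-t)$. The gains $\lambda+1/(T-t)$ retain the learning margins and the recovery guarantee, with bounded input at every order. Inverse-square gains lose uniform boundedness from order two and can lose the terminal state from order three. Oscillatory or facet-dependent gains, curved constraints and measurement noise are not covered here.
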